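\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\XX{\mathbb X}\def\BB{\mathbb B}
\def\C{\mathcal C}\def\V{\mathcal V}\def\Y{\mathcal Y}\def\Z{\mathcal Z}
\def\A{\mathbf A}\def\G{\mathbf G}\def\B{\mathbf B}
\def\rad{\mathsf r}\def\dirac{\boldsymbol\delta}
\def\ls{\lesssim}\def\gs{\gtrsim}

\title{Stable Kernel Interpolation without Saturation\\ at Designed Nodes on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mason, Mhaskar and Guo (arXiv:2110.01670) estimate the pointwise error of two least squares fits by translates of a localized Hermite kernel of bandwidth $N$. Their linear systems are well conditioned, but their error bounds do not tend to zero when the data spacing is proportional to $1/N$. We show that this saturation can be removed by adding nodes. Let $\XX$ be a smooth, compact, connected submanifold without boundary of a Euclidean space or of a Riemannian manifold, and let the cutoff defining the kernel be nonincreasing. For large $N$, every data set with separation at least $C/N$ extends to a set with separation and mesh norm of order $1/N$ on which both fits have bounded condition numbers and Lebesgue constants. On this set they converge uniformly at the optimal rate $N^{-s}$ for $C^s$ functions, for all $s>0$ at once. The added nodes depend on $\XX$, and the constants are not effective.

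We also prove a lower bound showing that the nodes have to be designed. On any well conditioned set with separation at least $c/N$, moving one suitable node by a small distance $\varepsilon/N$ changes the interpolant of the constant function by an amount of order $\varepsilon$.
\end{abstract}

\section{Introduction}

A common way to learn a function $F$ on a $q$-dimensional manifold $\XX$ is to fit a linear combination of kernels $\Phi_N(\circ,y_j)$ centered at the data sites $\C=\{y_1,\dots,y_M\}$. The kernels have width $1/N$. If the width is large compared with the spacing of the sites, the linear system is ill conditioned. If it is proportional to the spacing, the system can be well conditioned, but the error typically stops decreasing as $M\to\infty$. This is called saturation.

Mason, Mhaskar and Guo \cite{MMG} study the well conditioned regime for a class of localized kernels, whose main member is the Hermite kernel of \cite{M}. Let $\eta\le1$ be the minimal separation of $\C$, and let $\delta(x)$ be the distance from $x$ to $\C$. If $N\eta$ exceeds a constant, their empirical risk minimizer $P_EF$ interpolates $F$. For $\|F\|_\infty\le1$ and $\delta(x)\le\eta/3$, they prove that
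\begin{equation}\label{eq:source}
|P_EF(x)-F(x)|\ls \|F\|_{\rm Lip}\,\delta(x)+N\delta(x)+(N\eta)^{q-S},
\end{equation}
where $S>q$ is the order of localization \cite[Theorem 4.1]{MMG}. Farther from $\C$, they show that $P_EF$ is close to zero when $N\eta$ is large. Their estimate for the minimizer $P_TF$ of the theoretical square loss is similar, with an additional bias factor.

We ask how much of \eqref{eq:source} is the price of good conditioning. Our results are the following.
\begin{itemize}
\item Every sufficiently separated data set can be completed to a quasi-uniform set of $M\sim N^q$ nodes on which the linear systems remain uniformly well conditioned. On this set, the last two terms of \eqref{eq:source} are replaced by a quantity smaller than every power of $1/N$.
\item On the same set, $P_E$ and $P_T$ have uniform error $O(M^{-s/q})$ on $C^s(\XX)$ for every $s>0$. No space of dimension $M$ gives a better order.
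\item On any separated, well conditioned set, moving one suitable node by $\varepsilon/N$ changes $P_E1$ by an amount of order $\varepsilon$. Hence bounds on separation, mesh norm and conditioning alone cannot give such an improvement.
\end{itemize}
These results hold for large $N$, for the Hermite kernel with a nonincreasing cutoff, on every smooth, compact, connected manifold without boundary. The kernel may be evaluated at the Euclidean distance or, as proposed in \cite{MMG}, at the geodesic distance of an ambient manifold such as a Grassmannian. Constructing the nodes uses knowledge of $\XX$. Computing $P_EF$ from them uses only ambient distances.

Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:background} collects the background. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:example} gives the explicit Euclidean example from which the construction starts, and Section~\ref{sec:proofs} contains the proofs.

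\section{Related Works}\label{sec:related}

The kernel sums in \cite{M,MO} approximate functions on unknown manifolds from random samples. They use many more than $N^q$ samples and do not interpolate.

For a fixed kernel of finite smoothness on a compact manifold, Hangelbroek, Narcowich and Ward \cite{HNW} bounded the Lebesgue constants at quasi-uniform nodes. The $L^2$ projector is treated in \cite{HNSW}. In that setting the order of convergence is limited by the kernel (see \cite{HRW,W} for recent results), and the condition number of the collocation matrix grows like a power of $M$. Gaussian interpolation on special Euclidean node sets converges when the kernel becomes flat relative to the spacing \cite{BSS,HMNW}, so that conditioning is again lost. Interpolation can also be combined with near-best approximation by using a space of dimension larger than $M$ \cite{MNSW}. Here the space is the span of the $M$ kernels.

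For kernels scaled with the spacing, convergence on lattices is governed by the Strang--Fix conditions, and saturation occurs when they fail \cite{Bu,MS}. A band-limited radial kernel gives stable and convergent interpolation on a lattice if its bandwidth lies strictly between the covering radius and the minimal distance of the dual lattice. Such lattices exist in low dimensions. In high dimensions, Butler's theorem \cite{Bt} bounds the ratio of these two lengths only by $1+o(1)$. We know of no earlier result that combines bounded condition numbers with all orders of convergence for kernel interpolation on a general compact manifold. There is no conflict with Schaback's uncertainty relation \cite{Sch}, which concerns the worst function in the unit ball of the native space.

We use several known ideas: Smolyak's sparse grids \cite{Sm}, Beurling's weak limits \cite{Be}, Kahane's theorem on unions of interpolating sets \cite{Ka}, decay of inverse matrices as in Jaffard \cite{J}, and the iteration of Lyusternik and Graves \cite{Gr}. High order cancellation of the bias of integral kernels on submanifolds appears in \cite{BH}. Moving nodes to make a quadrature formula exact is familiar from the construction of designs \cite{BRV,GG}. Those designs have many more nodes than the dimension of the space being integrated. We need fewer, together with a uniform interpolation bound.

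\section{Technical Background}\label{sec:background}

\subsection{The Kernel}

Let $\XX$ be a compact, connected, $q$-dimensional $C^\infty$ submanifold without boundary of a complete, connected $C^\infty$ Riemannian manifold, $q\ge1$. We write $d$ for the ambient distance, $\rho$ for the geodesic distance of $\XX$, $\BB(x,r)$ for its balls, and $\mu^*$ for its Riemannian volume. The distances $d$ and $\rho$ are equivalent on $\XX$. If $s=k+a$ with $k\in\ZZ_+$ and $0<a\le1$, then $C^s(\XX)$ denotes the functions whose derivatives of order $k$ are H\"older continuous with exponent $a$.

Fix a \emph{nonincreasing} $C^\infty$ function $H$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. By Mehler's formula, the functions $\mathcal P_{m,q}$ of \cite{M,MMG} are determined by
\begin{equation}\label{eq:mehler}
\sum_{m\ge0}w^m\mathcal P_{m,q}(r)=(\pi(1-w))^{-q/2}\exp\Big(-\frac{1+w}{1-w}\,\frac{r^2}2\Big),\qquad |w|<1.
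\end{equation}
The kernel is
\[
\Phi_N(x,y)=\widetilde\Phi_{N,q}(d(x,y)),\qquad
\widetilde\Phi_{N,q}=\sum_{m\ge0}H(\sqrt{2m}/N)\,\mathcal P_{m,q}.
\]
We put $h=1/N$ and $\Omega=\sqrt2\sup\{t:H(t)>0\}$. With $\widehat f(\xi)=\int f(u)e^{-iu\cdot\xi}du$, let $\varphi$ be the Schwartz function on $\RR^q$ such that $\widehat\varphi(\xi)=H(|\xi|/\sqrt2)$. Thus $\widehat\varphi(\xi)>0$ exactly when $|\xi|<\Omega$.

\medskip\noindent\textbf{Constant convention.}
\textit{Constants in $\ls$, $\gs$ and $\sim$ may depend on $\XX$, its embedding, $H$, and fixed parameters such as $s$ and $S$. They do not depend on $N$, the data set or the target function. An estimate involving $S$ is asserted for every $S>0$, and $O(h^\infty)$ means $O(h^S)$ for every $S$.}

\subsection{Spectral Cutoffs}\label{sec:calculus}

Let $\Pi_L$ be the span of the real eigenfunctions of $-\Delta$ on $\XX$ with eigenvalues at most $L^2$. We use the standard semiclassical calculus \cite[Chapters 4, 14]{Zw}, \cite[Chapter 8]{DS}. The operators concerned have kernels that are $O(h^\infty)$ away from the diagonal. In charts they are given, up to $O(h^\infty)$, by
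\begin{equation}\label{eq:pdo}
f\mapsto(2\pi h)^{-q}\iint e^{i(x-y)\cdot\xi/h}a(x,\xi;h)f(y)\,dy\,d\xi,
\end{equation}
where the symbol has an expansion $\sum h^ja_j$ in the Schwartz class in $\xi$. These operators are closed under composition and under multiplication by smooth functions. An amplitude that also depends on $y$ can be reduced to a symbol. In each of these operations, the terms of the new expansion at $(x,\xi)$ are sums of products of derivatives of the old terms at that point, with $y=x$.

Let $\chi\in C_c^\infty([0,\infty))$ be real and equal to $1$ near $0$. Then $U_\chi=\chi(h\sqrt{-\Delta})$ is such an operator. Its leading term is $a_0=\chi(|\xi|_x)$, and the other $a_j$ vanish off the support of $\chi'(|\xi|_x)$. Its kernel $K_\chi$ with respect to $\mu^*$ is symmetric and satisfies
\begin{gather}
|\nabla^k_xK_\chi(x,y)|\ls N^{q+k}(1+N\rho(x,y))^{-S},\label{eq:loc}\\
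h^qK_\chi(\exp_x(hu),\exp_x(hv))\to\check\chi(u-v).\label{eq:lim}
\end{gather}
Here $\check\chi$ has Fourier transform $\chi(|\xi|)$. The convergence is uniform in $x$ and holds locally uniformly in $(u,v)$ with all derivatives.

\subsection{Blow-ups and Band-limited Functions}

Let $h_n\to0$ and $x_n\in\XX$. Identify $T_{x_n}\XX$ isometrically with $\RR^q$, and pull back sets and functions by $u\mapsto\exp_{x_n}(h_nu)$. If the sets $\C_n$ are $ch_n$-separated, then along a subsequence their pullbacks converge, point by point, to a $c$-separated set $\Gamma\subset\RR^q$. Bounded coefficients attached to the points may be assumed to converge too. We call $\Gamma$ a \emph{blow-up}.

On a $ch$-separated set we have $\sum_y(1+N\rho(x,y))^{-q-1}\ls1$, and the terms with $N\rho(x,y)\ge A$ contribute $O(1/A)$. Hence sums against localized kernels pass to blow-ups.

The \emph{spectrum} of a function on $\RR^q$ is the support of its Fourier transform. We write $B_r=\{\xi:|\xi|\le r\}$.

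\begin{definition}
Let $\Gamma\subset\RR^q$ be separated. \emph{Cardinal functions} for $\Gamma$ are uniformly bounded continuous functions $L_\gamma$, $\gamma\in\Gamma$, with $L_\gamma(\gamma)=1$ and $L_\gamma=0$ on $\Gamma\setminus\{\gamma\}$. The \textbf{interpolation radius} $\rad(\Gamma)$ is the infimum of those $r$ for which there are cardinal functions with spectrum in $B_r$.
\end{definition}

If $r>\rad(\Gamma)$, we can choose the $L_\gamma$ so that the functions $L_\gamma(\gamma+\circ)$ are bounded in the Schwartz class. It suffices to multiply by translates of one Schwartz function with small spectrum and to use Bernstein's inequality. We call such cardinal functions \emph{localized}.

\medskip\noindent\textbf{Motivation.}
\textit{To obtain stability, we want nodes sparse enough for interpolation at a bandwidth below $\Omega N$. To obtain convergence, we want the same nodes to carry a quadrature formula at a bandwidth above $\Omega N$. Such a formula has fewer weights than equations, so the positions of the nodes must supply the remaining unknowns.}

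\section{Theoretical Results}\label{sec:main}

For $\C=\{y_1,\dots,y_M\}\subset\XX$, let $\eta(\C)=\min_{j\ne k}\rho(y_j,y_k)$, with $\eta(\C)=\infty$ if $M\le1$. Put $\delta(x)=\rho(x,\C)$ and $\V(\C)=\mathsf{span}\{\Phi_N(\circ,y_j)\}_{j=1}^M$. Let $d\tau=f_0\,d\mu^*$, where $f_0$ is measurable and bounded above and below by positive constants. Estimates involving $\tau$ may depend on these two bounds. As in \cite{MMG},
\[
P_EF=\mathop{\rm arg\,min}_{P\in\V(\C)}\sum_j|F(y_j)-P(y_j)|^2,\qquad
P_TF=\mathop{\rm arg\,min}_{P\in\V(\C)}\int|F-P|^2d\tau .
\]
The normalized collocation and normal matrices are
\[
\A=\big[h^q\Phi_N(y_j,y_k)\big],\qquad
\G_\tau=\Big[h^q\int\Phi_N(y_j,z)\Phi_N(y_k,z)\,d\tau(z)\Big].
\]
For a matrix, $\|\circ\|_p$ is the operator norm on $\ell^p$.

\begin{theorem}\label{theo:main}
Let $\XX$ and $H$ be as in Section~\ref{sec:background}. There is $C>0$ with the following property. If $N\ge C$, then every set $\C_0\subset\XX$, possibly empty, with $N\eta(\C_0)\ge C$ is contained in a set $\C$ for which the following hold.

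{\rm(a)} $\eta(\C)\sim\max_x\delta(x)\sim1/N$ and $M\sim N^q$.

{\rm(b)} The matrices $\A$ and $\G_\tau$ are invertible. They and their inverses have norms $\ls1$ on $\ell^2$ and on $\ell^\infty$.

{\rm(c)} For $P=P_E$ and for $P=P_T$,
\begin{align}
|PF(x)|&\ls\sup_{y\in\XX}|F(y)|(1+N\rho(x,y))^{-S},&&F\in C(\XX),\label{eq:stable}\\
\|PF-F\|_\infty&\ls N^{-s}\|F\|_{C^s},&&F\in C^s(\XX),\ s>0.\label{eq:rate}
\end{align}

{\rm(d)} For Lipschitz $F$ and all $x\in\XX$,
\begin{equation}\label{eq:lip}
|P_EF(x)-F(x)|\ls\|F\|_{\rm Lip}\,\delta(x)+N^{-S}\|F\|_\infty .
\end{equation}
The set $\C$ does not depend on $F$, $\tau$, $s$ or $S$.
\end{theorem}

\begin{rem}
The Kolmogorov $M$-width of the unit ball of $C^s(\XX)$ is $\gs M^{-s/q}$ (cf.\ \cite{P}), so \eqref{eq:rate} is optimal. The lower bound for $N\eta(\C)$ in (a) is a small constant. It cannot be made arbitrarily large, because \cite[Theorem 4.1]{MMG} would then force $P_E1$ to be small between the nodes.
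\end{rem}

The construction has a consequence that does not involve the Hermite kernel.

\begin{theorem}\label{theo:both}
There is $\kappa>1$, depending only on $q$, such that for all large $L$ some set $\{y_j\}\subset\XX$ with separation $\gs1/L$ has both of the following properties.

{\rm(a)} There are real weights $|w_j|\ls L^{-q}$ with $\sum w_jp(y_j)=\int p\,d\mu^*$ for all $p\in\Pi_{\kappa L}$.

{\rm(b)} For all real data $(f_j)$ there is $p\in\Pi_L$ with $p(y_j)=f_j$ and $\|p\|_\infty\ls\max|f_j|$.
\end{theorem}

Our lower bound applies to all separated, well conditioned sets.

\begin{theorem}\label{theo:lower}
Given $c,K>0$, there are $c',C'>0$ with the following property. Let $N\ge C'$ and $0<\varepsilon\le c'$, and let $\C\ne\emptyset$ satisfy $N\eta(\C)\ge c$ and $\|\A^{-1}\|_\infty\le K$. Denote by $\A'$ and $P_E'$ the objects obtained after moving the nodes.

{\rm(a)} If each node is moved by at most $\varepsilon/N$, then $\|(\A')^{-1}\|_\infty\le2K$ and $\|P_E'1-P_E1\|_\infty\le C'\varepsilon$.

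{\rm(b)} There is a node such that moving it alone by the distance $\varepsilon/N$, in any direction, gives
\[
\|P_E'1-P_E1\|_\infty\ge c'\varepsilon .
\]
\end{theorem}

\begin{rem}
Apply Theorem~\ref{theo:lower} to the sets of Theorem~\ref{theo:main}, with a small fixed $\varepsilon$. The perturbed sets are still quasi-uniform and well conditioned, but their error on $F\equiv1$ is $\sim\varepsilon$ for all large $N$.
\end{rem}

\begin{rem}
The kernel matters as well. For the rescaled Gaussian $N^q\exp(-N^2d(x,y)^2/2)$, no nodes satisfy (a)--(c) of Theorem~\ref{theo:main}. A blow-up of $P_E1$ would give a nonzero discrete measure whose convolution with a Gaussian is constant. Its Fourier transform would be supported at the origin, which is impossible. This is the familiar obstruction behind Gaussian saturation \cite{MS}.
\end{rem}

\section{An Explicit Example}\label{sec:example}

In Euclidean space, a sparse grid meets both requirements of the Motivation. Put $c_0=0$ and $c_\ell=2^{\ell-1}$ for $\ell\ge1$, and let
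\[
I=\Big\{\boldsymbol\ell\in\ZZ_+^q:\ \sum_{i=1}^qc_{\ell_i}^2<16^q\Big\},\qquad
\Lambda_0=\bigcup_{\boldsymbol\ell\in I}\ \prod_{i=1}^q2\pi2^{-\ell_i}\ZZ .
\]

\begin{prop}\label{prop:grid}
There are real weights $w_\gamma$ on $\Lambda_0$, periodic under $2\pi\ZZ^q$, such that $\sum w_\gamma f(\gamma)=\int f$ for all Schwartz functions $f$ with spectrum in $\{|\xi|<4^q\}$. At the same time,
\[
\rad(\Lambda_0)\le r_*:=(16^q-4^q+q/4)^{1/2}<4^q .
\]
\end{prop}

On the flat torus $\RR^q/2\pi\ZZ^q$, with $\C_0=\emptyset$, one can therefore take $\C=n^{-1}\Lambda_0$, where the integers $n$ are chosen so that $\Omega N/n$ tends to a point of $(r_*,4^q)$.

On a general manifold, copies of the grid in different charts do not fit together. We shall repair most of the resulting quadrature error with extra nodes in thin layers along the seams. These nodes are dense in the layers, but are arranged so that they barely increase the interpolation radius. Small displacements of the other nodes then remove the remaining error. For this last step to be possible, the grid must first be enlarged.

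\section{Proofs}\label{sec:proofs}

\subsection{The Kernel}

\begin{lemma}\label{lem:kernel}
We have $|\Phi_N(x,y)|\ls N^q(1+N\rho(x,y))^{-S}$, and the local Lipschitz constant of $\Phi_N$ obeys the same bound multiplied by $N$. The limit \eqref{eq:lim} holds for $\Phi_N$, with $\varphi$ in place of $\check\chi$.

Fix $\kappa>1$. Let $\nu$ be a signed measure of total variation $\ls1$ that agrees with $\mu^*$ on $\Pi_{\kappa\Omega N}$. Then for every $S$ there is $k$ such that
\begin{equation}\label{eq:repro}
\Big\|f-\int\Phi_N(\circ,y)f(y)\,d\nu(y)\Big\|_\infty\ls N^{-S}\|f\|_{C^k},\qquad f\in C^\infty(\XX).
\end{equation}
\end{lemma}

\begin{proof}
Choose $G\in C_c^\infty(\RR)$, equal to $1$ near $0$, with $G(u)=H(\sqrt{u/2})$ for $u\ge0$. Fourier inversion for $e^uG(u)$ gives $G(u)=\int b(t)e^{-zu}dt$, where $z=1+it$ and $b$ is a Schwartz function. Put $\varphi_h(u)=h^q\widetilde\Phi_{N,q}(h|u|)$ for $u\in\RR^q$. Since $H(\sqrt{2m}/N)=G(4mh^2)$, formula \eqref{eq:mehler} with $w=e^{-4h^2z}$ yields
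\[
\widehat\varphi_h(\xi)=\int b(t)\Big(\frac2{1+w}\Big)^{q/2}e^{-\zeta|\xi|^2}dt,\qquad
\zeta=\frac{\tanh(2h^2z)}{2h^2}.
\]
For all $t$ we have $|1+w|\gs h^2$, $|\zeta|\ls h^{-4}$ and $\operatorname{Re}\zeta=(1-|w|^2)/(2h^2|1+w|^2)\gs1$. The range $|t|>h^{-1/2}$ therefore contributes $O(h^\infty)$ in every Schwartz seminorm.

In the remaining range we use Taylor's formula in $h^2$. The coefficient of $h^{2j}$ is $b(t)z^jp_j(z|\xi|^2)e^{-z|\xi|^2}$ for a polynomial $p_j$. The remainder after $J$ terms, and each of its $\xi$-derivatives, is at most $h^{2J}|b(t)|e^{-|\xi|^2/2}$ times a polynomial in $|t|$ and $|\xi|$. Since $\int b(t)z^je^{-zu}dt=(-1)^jG^{(j)}(u)$, the function $\widehat\varphi_h$ has the asymptotic expansion
\begin{equation}\label{eq:expansion}
G(|\xi|^2)+\sum_{j\ge1}h^{2j}G_j(|\xi|^2),\qquad \operatorname{supp}G_j\subset\operatorname{supp}G',
\end{equation}
in the Schwartz class. This gives the size and Lipschitz bounds.

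Near the diagonal $d^2$ is smooth. In a chart of $\XX$, Taylor's formula gives $d(x,y)^2=\langle g(x,y)(x-y),x-y\rangle$, where $g$ is smooth and positive definite and $g(x,x)$ is the metric tensor. Thus $\Phi_N(x,y)=h^{-q}\varphi_h(g(x,y)^{1/2}(x-y)/h)$, which proves the limit.

Cut $\Phi_N$ off smoothly to a fixed neighborhood of the diagonal, at a cost of $O(h^\infty)$. The resulting operator $\sigma$ has the form \eqref{eq:pdo}, with amplitude near the diagonal equal to
\[
\widehat\varphi_h\big(g(x,y)^{-1/2}\xi\big)\big(\det g(y,y)/\det g(x,y)\big)^{1/2}.
\]
By \eqref{eq:expansion}, all terms of its symbol vanish for $|\xi|_x>\Omega$. Near $\xi=0$ the amplitude is independent of $\xi$ up to $O(h^\infty)$, so the symbol is $1+O(h^\infty)$ there. Hence $\sigma f=f+O(h^\infty)$ for smooth $f$.

Finally, take $\chi=1$ near $[0,\Omega]$, supported in $[0,\kappa\Omega]$. Then $U_\chi(\nu-\mu^*)=0$. The composition $\sigma\circ f\circ(1-U_\chi)$, in which $f$ acts by multiplication, has kernel $O(h^\infty)$, because all terms of its symbol vanish. Therefore $\sigma(f\nu)-\sigma f=O(h^\infty)$. Each order in these estimates involves finitely many derivatives of $f$, and \eqref{eq:repro} follows.
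\end{proof}

\subsection{Interpolating Sets}

Part (a) of the next lemma is a version of Kahane's theorem \cite{Ka}.

\begin{lemma}\label{lem:radius}
Let $\Gamma\subset\RR^q$ be separated.

{\rm(a)} If $\Gamma$ is the disjoint union of $\Gamma_1$ and $\Gamma_2$, then $\rad(\Gamma)\le\rad(\Gamma_1)+\rad(\Gamma_2)$. Finite sets have radius $0$.

{\rm(b)} Suppose that $f_\gamma$, $\gamma\in\Gamma$, have spectrum in $B_r$, that $\sum_\gamma|f_\gamma|$ is bounded, and that the matrix $[f_\gamma(\gamma')]_{\gamma',\gamma}$ is within $1/2$ of the identity on $\ell^\infty$. Then $\rad(\Gamma)\le r$.

{\rm(c)} Suppose that $\Gamma$ lies in finitely many parallel hyperplanes and that its part in each of them is $R$-separated. Then $\rad(\Gamma)\le b_q/R$, where $b_q$ depends only on $q$.

{\rm(d)} Suppose that $\rad(\Gamma)<\Omega$. Let $\phi$ be a Schwartz function with $\widehat\phi\ge0$ everywhere and $\widehat\phi(\xi)>0$ for $|\xi|<\Omega$. Then $[\phi(\gamma-\gamma')]$ is bounded below on $\ell^2(\Gamma)$.
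\end{lemma}

\begin{proof}
(a) Take localized cardinal functions $L_\gamma$ for $\Gamma_1$, with spectrum in $B_r$. For $z\in\Gamma_2$, the function
\[
1-\sum_{\gamma\in\Gamma_1}\frac{(u-z)\cdot(\gamma-z)}{|\gamma-z|^2}L_\gamma(u)
\]
equals $1$ at $z$, vanishes on $\Gamma_1$, and has spectrum in $B_r$. It is bounded uniformly in $z$, because $|u-z|/|\gamma-z|\ls1+|u-\gamma|$. Multiply it by the cardinal function of $z$ in $\Gamma_2$. Points of $\Gamma_1$ are treated symmetrically. A single point has the cardinal function $1$, and the claim for finite sets follows.

(b) Invert the matrix by a Neumann series.

(c) Fix a Schwartz function $\psi$ with spectrum in $B_1$ and $\psi(0)=1$. If $b_q$ is large, the functions $\psi(b_q(u-\gamma)/R)$ satisfy the hypotheses of (b) on every $R$-separated set. So for $r>b_q/R$, the part of $\Gamma$ in each hyperplane has localized cardinal functions with spectrum in $B_r$. Multiply them by a polynomial in the normal coordinate that equals $1$ on this hyperplane and $0$ on the others. This preserves the spectral bound and uniform boundedness.

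(d) Take localized cardinal functions with spectrum in $B_r$, $r<\Omega$. For finitely supported $a$, the function $f=\sum\overline{a_\gamma}L_\gamma$ satisfies $\|f\|_2\ls\|a\|_2$ and $\sum a_\gamma f(\gamma)=\|a\|_2^2$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\|a\|_2^2\ls\int_{B_r}\Big|\sum a_\gamma e^{i\gamma\cdot\xi}\Big|^2d\xi
\ls\sum_{\gamma,\gamma'}a_\gamma\overline{a_{\gamma'}}\phi(\gamma-\gamma').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\Gamma$ be a $c$-separated subset of $\RR^q$ or of $(\XX,N\rho)$, and denote the metric by $\varrho$. Suppose that $|\B_{\gamma\gamma'}|\ls(1+\varrho(\gamma,\gamma'))^{-S}$ and that $\|\B a\|_2\gs\|a\|_2$ on $\ell^2(\Gamma)$. Then $\B$ has no nonzero null vector of polynomial growth. If $\Gamma$ is finite, then $|(\B^{-1})_{\gamma\gamma'}|\ls(1+\varrho(\gamma,\gamma'))^{-S}$.
\end{lemma}

\begin{proof}
Let $\omega(\gamma)=(1+t\varrho(\gamma,\gamma_0))^s$, where $s\in\RR$ and $0<t\le1$. Then $|\omega(\gamma)/\omega(\gamma')-1|\ls t(1+\varrho(\gamma,\gamma'))^{|s|+1}$. Schur's test gives $\|\omega\B\omega^{-1}-\B\|_2\ls t$. For a small fixed $t$, it follows that $\|\omega a\|_2\ls\|\omega\B a\|_2$ whenever $\omega a\in\ell^2$. For the first claim, take $s$ large and negative. For the second, take $s=S$ and let $a$ be the column of $\B^{-1}$ indexed by $\gamma_0$.
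\end{proof}

\subsection{The Periodic Model}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Let $\upsilon_\ell$ be the uniform probability measure on $2\pi2^{-\ell}\ZZ/2\pi\ZZ$, and let $\upsilon_{-1}=0$. The $k$-th Fourier coefficient of $\upsilon_\ell-\upsilon_{\ell-1}$ vanishes for $|k|<c_\ell$. The sum of these coefficients over $\ell\ge0$ has finitely many nonzero terms, and equals $1$ for $k=0$ and $0$ otherwise. Consider
\[
\upsilon=\sum_{\boldsymbol\ell\in I}\ \bigotimes_{i=1}^q(\upsilon_{\ell_i}-\upsilon_{\ell_i-1}).
\]
A term with $\boldsymbol\ell\notin I$ would have no Fourier coefficients at $|k|<4^q$. Hence $\widehat\upsilon(0)=1$ and $\widehat\upsilon(k)=0$ for $0<|k|<4^q$. By Poisson summation, the weights $w_\gamma=(2\pi)^q\upsilon(\{\gamma\})$ have the required property.

Let $\mathcal I_\ell$ be sinc interpolation on $2\pi2^{-\ell}\ZZ$, which has spectrum $[-2^{\ell-1},2^{\ell-1}]$, and let $\mathcal I_{-1}=0$. For $\gamma\in\Lambda_0$ put
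\[
L_\gamma=\sum_{\boldsymbol\ell\in I}\ \bigotimes_{i=1}^q(\mathcal I_{\ell_i}-\mathcal I_{\ell_i-1})\mathbf 1_{\{\gamma_i\}} .
\]
Evaluate this at a point of the grid with index $\boldsymbol\ell^*\in I$. The terms with some $\ell_i>\ell_i^*$ vanish. All indices $\boldsymbol\ell\le\boldsymbol\ell^*$ belong to $I$, and their terms telescope to $\mathbf 1_{\{\gamma\}}$. Thus the $L_\gamma$ are cardinal functions. On their spectrum, $|\xi|^2\le\max_I\sum c_{\ell_i}^2+q/4$.

A sum of at most $q$ powers of $4$ has digit sum at most $q$ in base $4$. An integer in $[16^q-4^q,16^q)$ has $q$ leading digits equal to $3$. Therefore $\sum c_{\ell_i}^2<16^q-4^q$ on $I$, and $\rad(\Lambda_0)\le r_*$.
\end{proof}

We now add nodes of weight zero, so that the values at all nodes and the gradients at nodes of nonzero weight determine a band-limited function.

\begin{lemma}\label{lem:model}
There are a separated periodic set $\Lambda\subset\RR^q$, periodic real weights $w_\gamma$ and a number $\beta>\rad(\Lambda)$ with the following properties.

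{\rm(a)} $\sum_\Lambda w_\gamma f(\gamma)=\int f$ for Schwartz functions $f$ with spectrum in $B_\beta$.

{\rm(b)} Let $f$ have polynomial growth and spectrum in $B_r$, $r<\beta$. If $f(\gamma)=0$ and $w_\gamma\nabla f(\gamma)=0$ at all points of $\Lambda$ in a nonempty open cone, with any vertex, then $f=0$.
\end{lemma}

\begin{proof}
Fix $r_*<r_1<r_2<4^q$, and take localized cardinal functions $L_\gamma$ for $\Lambda_0$ with spectrum in $B_{r_1}$. Choose $\gamma_*$ with $w_{\gamma_*}\ne0$, and put $\Lambda_*=\gamma_*+2\pi J\ZZ^q$. For a large integer $J$, the tensor sinc cardinal functions $L^*_\gamma$ of $\Lambda_*$ have spectrum in $B_{r_2-r_1}$. For $\gamma\in\Lambda_*$, the Schwartz function
\[
\widetilde L_\gamma(u)=(u_1-\gamma_1)L_\gamma(u)L_\gamma^*(u)
\]
vanishes on $\Lambda_0$. Its derivative $\partial_1\widetilde L_\gamma$ is $1$ at $\gamma$ and $0$ on the rest of $\Lambda_*$.

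Let $P$ be a multiple of $J$. For $\theta\in[0,1/P)^q$, set
\[
E_\theta(r)=\mathsf{span}\{e^{i\xi\cdot u}:\xi\in(\theta+P^{-1}\ZZ^q)\cap B_r\},\qquad
f^\theta(u)=\sum_{n\in2\pi P\ZZ^q}e^{-i\theta\cdot n}f(u+n).
\]
If $f$ is a Schwartz function with spectrum in $B_r$, then $f^\theta\in E_\theta(r)$, and $f$ is the average of $f^\theta$ over $\theta$. The functions $L_\gamma^\theta$ and $\widetilde L_\gamma^\theta$ show that the following functionals are linearly independent on every $E_\theta(r_2)$: the values at the points of $\Lambda_0$ in $[0,2\pi P)^q$, and $\partial_1$ at the $(P/J)^q$ points of $\Lambda_*$ in this cube.

As $P\to\infty$, we have $\dim E_\theta(r)=(\operatorname{vol}B_r+o(1))P^q$ uniformly in $\theta$. Choose $\beta\in(r_2,4^q)$ with $\operatorname{vol}B_\beta-\operatorname{vol}B_{r_2}<J^{-q}$. Then fix $P$ so large that
\[
\max_\theta\dim E_\theta(\beta)\le n_0+(P/J)^q,\qquad\text{where } n_0=\min_\theta\dim E_\theta(r_2).
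\]
Add points to those of $\Lambda_0$ in the cube until there are $n_0$ points. We require that, for every $\theta$, the $n_0$ values be independent on $E_\theta(r_2)$, and that together with the derivatives they span the dual of $E_\theta(\beta)$.

Point evaluations span the dual of each of these spaces. So, by the dimension counts, each single requirement can be met. Each then holds off the zero set of a nonzero real analytic function of the added points. Up to multiplication by $e^{i\theta\cdot u}$, which does not affect the requirements, only finitely many spaces occur. All requirements can therefore be met at once. Let $\Lambda$ be the periodic extension of the resulting set, with weight $0$ at the new points. Then (a) holds.

For $\gamma\in\Lambda$, choose $p_\theta\in E_\theta(r_2)$ with $p_\theta(\gamma)=1$ and $p_\theta=0$ on $\Lambda\setminus(\gamma+2\pi P\ZZ^q)$. By the same finiteness, the choice can be made bounded and measurable in $\theta$. The average of $p_\theta$ over $\theta$ is a cardinal function, so $\rad(\Lambda)\le r_2<\beta$. Similarly, applying the spanning property to $f^\theta$ and averaging gives
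\begin{equation}\label{eq:modelsampling}
\|f\|_\infty\ls\sum_{\gamma\in\Lambda}\big(|f(\gamma)|+|w_\gamma||\nabla f(\gamma)|\big)
\end{equation}
for Schwartz functions with spectrum in $B_\beta$.

To prove (b), we may multiply $f$ by a nonzero Schwartz function with small spectrum and increase $r$ slightly. So assume that $f$ is a Schwartz function. Take a Schwartz function $\psi$ with spectrum in $B_{\beta-r}$ and $\psi(0)=1$, and choose $a$ so that $|\psi(u)|\le1/2$ for $|u|\ge a$. If the cone contains the ball of radius $an$ about $x$, apply \eqref{eq:modelsampling} to $f(u)\psi((u-x)/n)^n$. This gives $|f(x)|\le C_f2^{-n}$. Thus $f$ decays exponentially along every ray of the cone.

On the line containing such a ray, $f$ is a bounded entire function of exponential type. Unless it vanishes identically, such a function satisfies $\int\log|f(t)|(1+t^2)^{-1}dt>-\infty$ \cite[Chapter III]{Ko}, which excludes exponential decay on a ray. Hence $f$ vanishes on the cone, and by analyticity everywhere.
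\end{proof}

\subsection{Construction of the Nodes}

We call the pair $(N,\C_0)$ \emph{large} if $\min(N,N\eta(\C_0))$ is large. In this subsection and in the proofs of Theorems~\ref{theo:main} and~\ref{theo:both}, blow-ups are taken along pairs for which this minimum tends to infinity.

\begin{prop}\label{prop:nodes}
There is $\kappa=\kappa(q)>1$ such that every sufficiently large pair admits a set $\C\supset\C_0$ with $\eta(\C)\gs h$ and a signed measure $\nu$ on $\C$ with masses $O(h^q)$, with the following properties.

{\rm(Q)} The measure $\nu$ agrees with $\mu^*$ on $\Pi_{\kappa\Omega N}$.

{\rm(I)} Every blow-up $\Gamma$ of the sets $\C$ satisfies $\rad(\Gamma)<\Omega$.
\end{prop}

\begin{proof}
Take the model of Lemma~\ref{lem:model}, and choose $\alpha>\rad(\Lambda)$ and $\kappa>1$ with $\kappa^4\alpha<\beta$. After a dilation of the model we may assume that
\[
\kappa\alpha<\Omega,\qquad\kappa^3\Omega<\beta .
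\]
Put $\Pi=\Pi_{\kappa\Omega N}$. Fix $\chi$ equal to $1$ on $[0,\kappa\Omega]$ and supported in $[0,\kappa^2\Omega]$. Then $U=U_\chi$ is the identity on $\Pi$.

\medskip\noindent\emph{Step 1: the patches.}
Cover $\XX$ by open balls of radius $r_0$ about points $x_1,\dots,x_m$. Take $r_0$ so small that the exponential maps $e_i$ at these points are charts on $B_{3r_0}$, with differentials whose singular values lie in $[1/\kappa,\kappa]$. Put
\[
t_i=\rho(\circ,x_i)-r_0,\qquad V_i=\{t_i<0\}\cap\bigcap_{j<i}\{t_j>0\},\qquad
D=\min\big(|t_1|,\dots,|t_m|,\rho(\circ,\C_0)\big).
\]
The function $D$ is $1$-Lipschitz. If $D(x)>0$, the open ball of radius $D(x)$ about $x$ lies in a single $V_i$.

For a constant $W\ge1$, let $\Y$ consist of all points $y=e_i(h\gamma)$ with $\gamma\in\Lambda$, $|h\gamma|<r_0$, $y\in V_i$ and $D(y)>Wh$. Let $w_y$ be $w_\gamma$ times the Jacobian of $e_i$ at $h\gamma$, and put $\nu_1=h^q\sum_\Y w_y\dirac_y$. For large pairs, $\Y\cup\C_0$ is $\eta_0h$-separated, where $\eta_0\in(0,1]$ does not depend on $W$.

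Consider a blow-up, passing to subsequences as needed. Each $t_i/h$ tends to $+\infty$, to $-\infty$, or to a nonconstant affine function. The set $\C_0$ tends to a set with at most one point. If $t_i/h$ does not tend to $+\infty$, then by periodicity the grid $e_i(h\Lambda\cap B_{3r_0})$ tends to $T_i\Lambda$, where $T_i$ is affine with singular values in $[1/\kappa,\kappa]$. Its weights tend to $|\det T_i|w_\gamma$. The blow-up $\Gamma_1$ of $\Y$ therefore has two properties:
\begin{itemize}
\item[(i)] It is a union of subsets of the sets $T_i\Lambda$, at mutual distances at least $W$.
\item[(ii)] For some $i$, it contains all points of $T_i\Lambda$ in an open cone.
\end{itemize}
For (ii), choose a direction that is parallel to none of the limiting hyperplanes $\{t_i=0\}$, and take a narrow cone about it with a distant vertex.

Let $L_\gamma$ be localized cardinal functions for $\Lambda$ with spectrum in $B_\alpha$. Attach the function $L_\gamma\circ T_i^{-1}$ to the point $T_i\gamma\in\Gamma_1$. Suppose that every point of $\Gamma_1$ is moved by at most $\varepsilon_0\le\eta_0/20$. By (i), the values of these functions at the new points form a matrix within $O(1/W+\varepsilon_0)$ of the identity on $\ell^\infty$. By Lemma~\ref{lem:radius}(b), we can fix $W$ and $\varepsilon_0$ so that
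\begin{equation}\label{eq:bulk}
\text{every $\varepsilon_0$-perturbation of a blow-up of $\Y$ has interpolation radius at most $\kappa\alpha$.}
\end{equation}

\medskip\noindent\emph{Step 2: a sampling inequality.}
For $p\in\Pi$ and $y\in\Y$, write $[p]_y=|p(y)|+h|w_y||\nabla p(y)|$. We claim that, for large pairs,
\begin{equation}\label{eq:sampling}
\|p\|_{L^1(\mu^*)}\le C_1h^q\sum_{y\in\Y}[p]_y,\qquad p\in\Pi .
\end{equation}
Let $\omega_z(x)=(1+N\rho(x,z))^{-q-1}$. It suffices to prove that
\[
\max_{x\in\XX}\omega_z(x)|p(x)|\ls\max_{y\in\Y}\omega_z(y)[p]_y
\]
uniformly in $z$. Indeed, this implies $|p(z)|\ls\sum_y\omega_z(y)[p]_y$, which we integrate over $z$.

Suppose that the ratio of the two maxima tends to infinity along a sequence of larger and larger pairs. Blow up at points $x^*$ where the left maximum is attained, normalizing $p(x^*)=1$. Then
\[
|p(x)|\le(1+N\rho(x,x^*))^{q+1},\qquad [p]_y\le o(1)\,(1+N\rho(y,x^*))^{q+1}.
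\]
Since $p=Up$, estimate \eqref{eq:loc} bounds the derivatives of the pullbacks of $p$ in the same way. A subsequence converges locally, with its derivatives, to a function $f$ of polynomial growth with $f(0)=1$. By \eqref{eq:lim}, $f=\check\chi*f$. With $i$ as in (ii), the function $f\circ T_i$ has spectrum in $B_{\kappa^3\Omega}$ and satisfies the hypotheses of Lemma~\ref{lem:model}(b). Hence $f=0$, a contradiction.

\medskip\noindent\emph{Step 3: nodes along the seams.}
Fix $R$ so large that $\kappa\alpha+mb_q/R<\Omega$. Let $0<\varepsilon\le\varepsilon_0$ be small enough that $A:=\varepsilon^{-2}\ge2W$. We shall fix $\varepsilon$ in Step 5. How large the pair must be may depend on $\varepsilon$, but the constants $C_1,C_2,C_3$ do not.

Choose a maximal set $\Z'\subset\{D\le3Ah\}$, disjoint from $\Y\cup\C_0$, such that $\Y\cup\C_0\cup\Z'$ is $\varepsilon h$-separated. Every point of $\XX$ is within $3\varepsilon h$ of a point whose distance from $\Y\cup\C_0$ exceeds $\varepsilon h$. By maximality, every point with $D\le(3A-1)h$ is within $4\varepsilon h$ of $\Z'$.

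Color $\Z'$ with colors $0,\dots,n-1$ so that points of equal color are $(R+1)h$-separated. A greedy coloring does this with $n$ independent of the pair. If $z\in\Z'$ has $|t_i(z)|\le3Ah$ for some $i$, assign it to one such $i$. If its color is $j$, move it by at most $\varepsilon h/4$ along the geodesic through $x_i$ so that
\[
t_i(z)\in\frac{\varepsilon h}{4n}(j+n\ZZ).
\]
The other points of $\Z'$ are within $3Ah$ of $\C_0$, and we leave them in place. Call the new set $\Z$. Then $\Y\cup\C_0\cup\Z$ is $\varepsilon h/2$-separated, and every point with $D\le(3A-1)h$ is within $5\varepsilon h$ of $\Z$.

On the points assigned to $i$, the function $t_i/h$ takes values in a fixed finite set. Points with the same value have the same color, so they are $Rh$-separated. A blow-up $\Gamma_2$ of $\Z\cup\C_0$ is therefore the union of a finite set and at most $m$ sets of the kind in Lemma~\ref{lem:radius}(c). By Lemma~\ref{lem:radius}(a),
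\begin{equation}\label{eq:seam}
\rad(\Gamma_2)\le mb_q/R,
\end{equation}
however small $\varepsilon$ is.

\medskip\noindent\emph{Step 4: an approximate quadrature formula.}
We construct a measure $\nu_2$ on $\Z$, with masses $O(h^q)$, such that for large pairs
\begin{equation}\label{eq:approx}
\|U(\mu^*-\nu_1-\nu_2)\|_\infty\le C_2\varepsilon^2 .
\end{equation}
The constants in this step are independent of $\varepsilon$. Put $e=\mu^*-\nu_1$. Then $|e|(\BB(x,h))\ls h^q$ for all $x$.

First, for large pairs,
\begin{equation}\label{eq:interior}
|Ue(x)|\ls1/A\qquad\text{if }D(x)\ge Ah .
\end{equation}
To see this, blow up at a sequence of such points. On $\{|u|<A/2\}$, the limit of $h^{-q}\nu_1$ equals $|\det T_i|\sum_\Lambda w_\gamma\dirac_{T_i\gamma}$ for one $i$. By Lemma~\ref{lem:model}(a), this last measure integrates $\check\chi$ to $\chi(0)=1$. The tails outside the ball are $O(1/A)$, and $U\mu^*=1$. This proves \eqref{eq:interior}.

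Let $\vartheta=\min\{1,(2-D/(Ah))_+\}$. It equals $1$ where $D\le Ah$, vanishes where $D\ge2Ah$, and has Lipschitz constant at most $1/(Ah)$. By \eqref{eq:loc} and \eqref{eq:interior},
\begin{equation}\label{eq:outer}
U((1-\vartheta)e)(x)=(1-\vartheta(x))Ue(x)+O(1/A)=O(\varepsilon^2).
\end{equation}

It remains to transfer $\vartheta e$ to $\Z$. Let $D(x)\le2Ah$, and use normal coordinates at $x$. The origin lies in the convex hull of $\Z\cap\BB(x,20\varepsilon h)$. Otherwise these points would lie in a half-space $\{u\cdot v>0\}$ with $|v|=1$, and for small $h$ no point of $\Z$ would be within $5\varepsilon h$ of $\exp_x(-10\varepsilon hv)$.

So these points carry a probability measure $\pi_x$ with barycenter at the origin. Taking the weight vector of least Euclidean norm makes $\pi_x$ Borel in $x$. By Taylor's formula,
\[
\Big|f(x)-\int f\,d\pi_x\Big|\ls(\varepsilon h)^2\sup_{\BB(x,h)}|\nabla^2f|
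\]
for smooth $f$. Put $\nu_2=\int\pi_x\,\vartheta(x)\,de(x)$, whose masses are $O(h^q)$. Applying the last estimate to $K_\chi(z,\circ)$ and using \eqref{eq:loc} gives $\|U(\vartheta e-\nu_2)\|_\infty\ls\varepsilon^2$. With \eqref{eq:outer}, this proves \eqref{eq:approx}.

\medskip\noindent\emph{Step 5: an exact quadrature formula.}
Give $\Pi$ the $L^1$ norm, and let $\lambda\in\Pi^*$ be integration against $\mu^*-\nu_1-\nu_2$. Since $U$ is symmetric and fixes $\Pi$, \eqref{eq:approx} gives $\|\lambda\|\le C_2\varepsilon^2$.

Our unknown is $X=(a_y,v_y)_{y\in\Y}$, with $a_y\in\RR$, $v_y\in T_y\XX$ and norm $\max_y\max(|a_y|,|v_y|)$. Define $\mathcal F(X),\mathcal LX\in\Pi^*$ by
\begin{align*}
\mathcal F(X)p&=h^q\sum_{y\in\Y}\big\{(w_y+a_y)\,p(\exp_y(hv_y))-w_yp(y)\big\},\\
(\mathcal LX)p&=h^q\sum_{y\in\Y}\big\{a_yp(y)+hw_y\langle v_y,\nabla p(y)\rangle\big\}.
\end{align*}
By \eqref{eq:sampling} and the Hahn--Banach theorem, every $\lambda'\in\Pi^*$ equals $\mathcal LX$ for some $X$ with $\|X\|\le C_1\|\lambda'\|$. From $p=Up$ and \eqref{eq:loc} we also get
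\[
h^q\sum_{y\in\Y}h^k\sup_{\BB(y,h)}|\nabla^kp|\ls\|p\|_{L^1},\qquad k=0,1,2 .
\]
Hence $\mathcal F-\mathcal L$ has Lipschitz constant at most $C_3r$ on the ball $\|X\|\le r\le1$.

Put $r=2C_1C_2\varepsilon^2$, and fix $\varepsilon$ so small that $C_1C_3r\le1/2$ and $r\le\varepsilon/8$. Starting from $X_0=0$, choose $X_{k+1}$ with
\[
\mathcal L(X_{k+1}-X_k)=\lambda-\mathcal F(X_k),\qquad
\|X_{k+1}-X_k\|\le C_1\|\lambda-\mathcal F(X_k)\| .
\]
Then $\lambda-\mathcal F(X_{k+1})=(\mathcal F-\mathcal L)(X_k)-(\mathcal F-\mathcal L)(X_{k+1})$. By induction, $\|X_k\|\le r$ and $\|\lambda-\mathcal F(X_k)\|\le2^{-k}C_2\varepsilon^2$. The iterates converge to a solution $X$ of $\mathcal F(X)=\lambda$ with $\|X\|\le\varepsilon/8$. Set
\[
\C=\C_0\cup\Z\cup\{\exp_y(hv_y):y\in\Y\},\qquad
\nu=\nu_2+h^q\sum_{y\in\Y}(w_y+a_y)\dirac_{\exp_y(hv_y)} .
\]
The set $\C$ is $\varepsilon h/4$-separated, and $\mathcal F(X)=\lambda$ is exactly (Q). By \eqref{eq:bulk}, \eqref{eq:seam} and Lemma~\ref{lem:radius}(a), every blow-up of $\C$ has radius at most $\kappa\alpha+mb_q/R<\Omega$. This is (I).
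\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $\C$ and $\nu$ from Proposition~\ref{prop:nodes}. By Lemma~\ref{lem:kernel} with $f=1$, for large $N$ we have $1/2\le\int\Phi_N(x,y)\,d\nu(y)\ls(1+N\delta(x))^{-1}$. Thus $\delta(x)\ls h$. Together with $\eta(\C)\gs h$, this gives (a).

Let $\B$ be $\A$ or $\G_{\mu^*}$. Its entries are $\ls(1+N\rho(y_j,y_k))^{-S}$. In a blow-up they tend to $\phi(\gamma-\gamma')$, with $\phi=\varphi$ or $\phi=\varphi*\varphi$ respectively. We claim that $\|a\|_\infty\ls\|\B a\|_\infty$ for large pairs. If not, there is a sequence with $\|a\|_\infty=1$ and $\|\B a\|_\infty\to0$. Blowing up at nodes where $|a_j|=1$ gives a nonzero bounded null vector of $[\phi(\gamma-\gamma')]$. This contradicts (I), Lemma~\ref{lem:radius}(d) and Lemma~\ref{lem:weights}.

Since $\B$ is symmetric, $\|\B^{-1}\|_2\le\|\B^{-1}\|_\infty\ls1$. As quadratic forms, $\G_\tau\sim\G_{\mu^*}$. Lemma~\ref{lem:weights} now shows that the entries of $\A^{-1}$ and $\G_\tau^{-1}$ are $\ls(1+N\rho(y_j,y_k))^{-S}$. This proves (b).

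The two minimizers are the linear projections onto $\V(\C)$ given by
\begin{align*}
P_EF&=\sum_kF(y_k)\ell_k,\qquad \ell_k=h^q\sum_j(\A^{-1})_{jk}\Phi_N(\circ,y_j),\\
P_TF&=h^q\sum_{j,k}(\G_\tau^{-1})_{jk}\Phi_N(\circ,y_j)\int\Phi_N(y_k,z)F(z)\,d\tau(z).
\end{align*}
The decay of the kernel and of the inverse matrices gives \eqref{eq:stable}. The integral in \eqref{eq:repro} belongs to $\V(\C)$, so both projections fix it. Therefore, for smooth $f$,
\begin{equation}\label{eq:smooth}
\|Pf-f\|_\infty\ls N^{-S}\|f\|_{C^k},\qquad k=k(S).
\end{equation}
Let $F\in C^s(\XX)$ and $x\in\XX$. Let $f$ be the Taylor polynomial of $F$ at $x$ in normal coordinates, multiplied by a fixed smooth cutoff. Then $|F(y)-f(y)|\ls\|F\|_{C^s}\rho(x,y)^s$, and $\|f\|_{C^k}\ls\|F\|_{C^s}$ for each $k$. Applying \eqref{eq:stable} to $F-f$ and \eqref{eq:smooth} to $f$ proves \eqref{eq:rate}.

For (d), let $y_j$ be a node nearest to $x$. For $k\ne j$ we have $\ell_k(y_j)=0$. The Lipschitz bound in Lemma~\ref{lem:kernel} then gives $|\ell_k(x)|\ls N\delta(x)(1+N\rho(y_j,y_k))^{-S}$. Write
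\[
P_EF(x)-F(x)=\sum_{k\ne j}(F(y_k)-F(y_j))\ell_k(x)+(F(y_j)-F(x))+F(y_j)(P_E1(x)-1).
\]
The first two terms are $\ls\|F\|_{\rm Lip}\delta(x)$, and \eqref{eq:smooth} bounds the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:both}]
Use Proposition~\ref{prop:nodes} with $N=L/\Omega$ and $\C_0=\emptyset$. Part (a) is (Q). For (b), take $\chi(t)=H(t/\sqrt2)$. Then $K_\chi(\circ,y)\in\Pi_L$ and $\check\chi=\varphi$. The blow-up argument in the preceding proof bounds the inverse of $[h^qK_\chi(y_j,y_k)]$ on $\ell^\infty$. By \eqref{eq:loc}, the interpolant formed from these kernels has the required norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Constants may now depend on $c$ and $K$. Write $P_E1=h^q\sum a_j\Phi_N(\circ,y_j)$, and define $a_j'$ in the same way for the moved nodes. Lemma~\ref{lem:kernel} gives $\|\A\|_\infty\ls1$ and $\|\A'-\A\|_\infty\ls\varepsilon$. For small $\varepsilon$ it follows that $\|(\A')^{-1}\|_\infty\le2K$, $\|a\|_\infty\sim1$ and $\|a'-a\|_\infty\ls\varepsilon$. This proves (a).

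For (b), number the nodes so that $|a_1|=\|a\|_\infty$, and move $y_1$ to $y_1'=\exp_{y_1}(\varepsilon hv)$, where $|v|=1$. Then
\[
\frac{P_E'1-P_E1}\varepsilon=h^q\sum_j\frac{a_j'-a_j}\varepsilon\,\Phi_N(\circ,y_j)
+a_1'h^q\,\frac{\Phi_N(\circ,y_1')-\Phi_N(\circ,y_1)}\varepsilon .
\]
If (b) were false, this would tend uniformly to zero along a sequence with $N\to\infty$ and $\varepsilon\to0$. Blow up at $y_1$. We obtain a separated set $\Gamma\ni0$, bounded numbers $b_\gamma$, a unit vector $v$ and a number $a_*\ne0$ such that
\[
\varphi*\lambda=0,\qquad\text{where }\lambda=\sum_{\gamma\in\Gamma}b_\gamma\dirac_\gamma-a_*\partial_v\dirac_0 .
\]
Thus $\widehat\lambda$ vanishes on $\{|\xi|<\Omega\}$. The same is true of the Fourier transform of
\[
\lambda_1=(u\cdot v)\lambda=a_*\dirac_0+\sum_{\gamma\ne0}(\gamma\cdot v)b_\gamma\dirac_\gamma .
\]
Hence $\widehat\varphi(t\,\circ)\widehat\lambda_1=0$ for $t>1$, and letting $t\downarrow1$ gives $\varphi*\lambda_1=0$. So the masses of $\lambda_1$ form a nonzero null vector of $[\varphi(\gamma-\gamma')]$, of at most linear growth.

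On the other hand, $\|\A b\|_2\ge K^{-1}\|b\|_2$ for all $b$, because $\A$ is symmetric. By localization, this inequality passes to the blow-up for finitely supported vectors, and then extends to $\ell^2(\Gamma)$. This contradicts Lemma~\ref{lem:weights}.
\end{proof}

\section{Conclusions}

For the Hermite kernel with a nonincreasing cutoff, the non-decaying terms in the estimates of \cite{MMG} are not forced by good conditioning, or by the dimension, curvature or topology of the manifold. After a suitable completion of the data, both least squares fits are uniformly stable and attain the optimal rate in every H\"older class. This gain depends on the exact positions of the nodes: a relative displacement $\varepsilon$ of a single node restores an error of order $\varepsilon$.

Our construction uses the manifold, and its constants come from compactness arguments. We do not know whether nodes with moderate condition numbers can be found in general, or how accurately they can be computed from samples of an unknown manifold.

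\begin{thebibliography}{99}\small
\bibitem{BSS} B.~A. Bailey, Th.~Schlumprecht and N.~Sivakumar. Nonuniform sampling and recovery of multidimensional bandlimited functions by Gaussian radial-basis functions. arXiv:0906.2105.
\bibitem{BH} C.~Berenfeld and M.~Hoffmann. Density estimation on an unknown submanifold. arXiv:1910.08477.
\bibitem{Be} A.~Beurling. \emph{Collected Works}, Vol.~2. Birkh\"auser, 1989.
\bibitem{BRV} A.~Bondarenko, D.~Radchenko and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178 (2013).
\bibitem{Bu} M.~D. Buhmann. \emph{Radial Basis Functions}. Cambridge University Press, 2003.
\bibitem{Bt} G.~J. Butler. Simultaneous packing and covering in Euclidean space. \emph{Proc. London Math. Soc.} 25 (1972).
\bibitem{DS} M.~Dimassi and J.~Sj\"ostrand. \emph{Spectral Asymptotics in the Semi-Classical Limit}. Cambridge University Press, 1999.
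\bibitem{GG} B.~Gariboldi and G.~Gigante. Optimal asymptotic bounds for designs on manifolds. \emph{Anal. PDE} 14 (2021).
\bibitem{Gr} L.~M. Graves. Some mapping theorems. \emph{Duke Math. J.} 17 (1950).
\bibitem{HMNW} T.~Hangelbroek, W.~Madych, F.~J. Narcowich and J.~D. Ward. Cardinal interpolation with Gaussian kernels. arXiv:1008.3168.
\bibitem{HNSW} T.~Hangelbroek, F.~J. Narcowich, X.~Sun and J.~D. Ward. Kernel approximation on manifolds II: The $L_\infty$-norm of the $L_2$-projector. arXiv:1005.2424.
\bibitem{HNW} T.~Hangelbroek, F.~J. Narcowich and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.} 42 (2010).
\bibitem{HRW} T.~Hangelbroek, C.~Rieger and G.~B. Wright. Kernel approximation beyond the native space -- with applications to approximation on manifolds. arXiv:2606.28564.
\bibitem{J} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990).
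\bibitem{Ka} J.-P. Kahane. Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 79 (1962).
\bibitem{Ko} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{MMG} E.~S. Mason, H.~N. Mhaskar and A.~Guo. A manifold learning approach for gesture recognition from micro-Doppler radar measurements. arXiv:2110.01670.
\bibitem{MS} V.~Maz'ya and G.~Schmidt. \emph{Approximate Approximations}. American Mathematical Society, 2007.
\bibitem{M} H.~N. Mhaskar. A direct approach for function approximation on data defined manifolds. \emph{Neural Networks} 132 (2020), 253--268.
\bibitem{MNSW} H.~N. Mhaskar, F.~J. Narcowich, N.~Sivakumar and J.~D. Ward. Approximation with interpolatory constraints. \emph{Proc. Amer. Math. Soc.} 130 (2002).
\bibitem{MO} H.~N. Mhaskar and R.~O'Dowd. Learning on manifolds without manifold learning. arXiv:2402.12687.
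\bibitem{P} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{Sch} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.} 3 (1995).
\bibitem{Sm} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4 (1963).
\bibitem{W} T.~Wenzel. Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.
\bibitem{Zw} M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
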